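# Sampling times for a Halpern-type method with Bregman relatively nonexpansive semigroups: the role of Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Suantai and Sunthrayuth introduced a Halpern-type method that solves a split inclusion problem over the common fixed points of a uniformly Lipschitzian Bregman relatively nonexpansive semigroup. It evaluates the semigroup at one time $t_n$ per step, and their convergence theorem assumes uniform asymptotic regularity. We ask whether a good choice of times can replace this assumption. Let $t_n=s_n+\xi_n$, where the $s_n\ge0$ are prescribed and the $\xi_n\ge 0$ are independent with law $\mu$. If $\mu$ has a nonzero absolutely continuous part, the method converges in mean in all $p$-uniformly convex and uniformly smooth spaces. Among those spaces whose unit ball embeds uniformly into a Hilbert space, it converges for all problems if and only if $\mu$ satisfies Cramér's condition $\limsup_{|\omega|\to\infty}|\hat\mu(\omega)|<1$. No deterministic choice of times makes this method converge for all problems, even if each time is selected after finitely many evaluations along the orbits of the iterates. Counterexamples exist in $\ell_2$ with Lipschitz constant arbitrarily close to $1$.

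**Keywords** Relatively nonexpansive semigroup · Split inclusion problem · Strong convergence · Random iteration · Cramér's condition

**Mathematics Subject Classification** 47H20 · 47H09 · 47J25 · 60E10

## 1 Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $B_i:E_i\multimap E_i^*$ ($i=1,2$) be maximal monotone, and let $A:E_1\to E_2$ be bounded and linear. The *split inclusion problem* (Moudafi 2011; Takahashi and Takahashi 2016) asks for a point of
$$\Gamma=\{x\in E_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$
Given also a one-parameter semigroup $\mathcal S=\{T_t\}_{t\ge0}$ on $E_1$ with common fixed point set $F(\mathcal S)$, we consider the problem
$$\text{find } x^*\in\Omega:=F(\mathcal S)\cap\Gamma. \tag{1.1}$$
When $B_1=0$ and $B_2=0$, this is the common fixed point problem for $\mathcal S$. A classical method for that case uses integral means.

**Theorem 1.1** (Shimizu and Takahashi 1997) *Let $\mathcal S$ be a nonexpansive semigroup on a Hilbert space with $F(\mathcal S)\ne\emptyset$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<t_n\to\infty$. Then*
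$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac1{t_n}\int_0^{t_n}T_tx_n\,dt$$
*converges strongly to the point of $F(\mathcal S)$ nearest to $u$.*

For nonexpansive semigroups the integral can be avoided. Suzuki (2006) showed that $F(\mathcal S)=F(T_1)\cap F(T_{\sqrt2})$. Suzuki (2007) and Akiyama and Suzuki (2012) determined the sequences of times for which Browder's implicit scheme converges.

Another way to avoid it is to assume uniform asymptotic regularity (Aleyner and Censor 2005; López Acedo and Suzuki 2010). This approach has been extended to Bregman relatively nonexpansive semigroups, for which we recall the terminology in Sect. 2.

**Theorem 1.2** (Cholamjiak et al. 2019, Theorem 4.11) *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth. Let $\mathcal S$ be a uniformly Lipschitzian Bregman relatively nonexpansive semigroup with $\Omega\neq\emptyset$. Suppose that $\mathcal S$ is uniformly asymptotically regular (u.a.r.), that is,*
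$$\lim_{t\to\infty}\sup_{x\in K}\|JT_tx-JT_sT_tx\|=0$$
*for every $s\ge0$ and every bounded set $K$. If $t_n\to\infty$ and $\epsilon_n\to u$, then the iteration (3.1) below, with stepsizes (3.2) and coefficients satisfying (C1) and (C2), converges strongly to $\Pi_\Omega u$.*

The u.a.r. hypothesis excludes every semigroup with a nonconstant periodic orbit. On the other hand, the times $t_n$ are at the user's disposal. This suggests the following question.

*Which choices of the times make the iteration of Theorem 1.2 converge without uniform asymptotic regularity?*

The difficulty is that relative nonexpansiveness gives demiclosedness only for the whole family $\{T_t\}$, and not for its individual members. We prove the following results, keeping the other hypotheses on the problem and the coefficients.

1. Perturbing an arbitrary schedule by independent random delays with a common density gives convergence in mean. If the unit ball of $E_1$ embeds uniformly into a Hilbert space, Cramér's condition on the law of the delays is enough. Under a standard additional condition on $\alpha_n$, convergence is almost sure (Theorem 3.5).
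2. If the law violates Cramér's condition, then for every schedule the iteration fails almost surely on some problem (Theorem 4.3). The condition is therefore exact in the class of spaces just described (Corollary 4.4).
3. Every deterministic rule that selects $t_n$ after finitely many evaluations along the orbits of the iterates also fails on some problem (Theorem 4.6).

The counterexamples exist in $\ell_2$ with any Lipschitz constant $L>1$. Both negative results become false for $L=1$ and in finite dimensions (Proposition 5.3).

Random fixed point iterations have been studied by Hermer et al. (2020), and stochastic Halpern schemes by Pischke and Powell (2024) and Colao and Foglia (2026). In our setting the problem itself is deterministic, and randomness supplies a guarantee that the deterministic rules cannot. To our knowledge, neither this separation nor the criterion has appeared before.

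## 2 Preliminaries

Throughout, $p\ge2$ and $1/p+1/q=1$. Let $E$ be $p$-uniformly convex and uniformly smooth. We write $J$ for the derivative of $\|\cdot\|^p/p$, using the same letter in every space. It is a bijection onto $E^*$ with $\|Jx\|=\|x\|^{p-1}$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
$$V(\zeta,y)=\tfrac1q\|\zeta\|^q-\langle\zeta,y\rangle+\tfrac1p\|y\|^p,\qquad D(x,y)=V(Jx,y).$$
There is $\kappa_0>0$ such that (see Schöpfer et al. 2008)
$$\kappa_0\|x-y\|^p\le D(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.1}$$
For a nonempty closed convex set $C$, the *generalized projection* $\Pi_Cu$ minimizes $D(u,\cdot)$ over $C$. It satisfies
$$\langle Ju-J\Pi_Cu,\,y-\Pi_Cu\rangle\le0\qquad(y\in C). \tag{2.2}$$

The next lemma follows from convexity and the inequalities of Xu (1991), applied in $E^*$.

**Lemma 2.1** (i) *With $\kappa_q$ the $q$-uniform smoothness coefficient of $E^*$,*
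$$0\le V(\zeta-\zeta',y)-V(\zeta,y)+\langle\zeta',J^{-1}\zeta-y\rangle\le\frac{\kappa_q}q\|\zeta'\|^q.$$
(ii) *For every ball of $E^*$ there is a strictly increasing function $\varphi$ with $\varphi(0)=0$ such that*
$$V(\alpha\zeta_0+\beta\zeta_1+\gamma\zeta_2,y)\le\alpha V(\zeta_0,y)+\beta V(\zeta_1,y)+\gamma V(\zeta_2,y)-\beta\gamma\,\varphi(\|\zeta_1-\zeta_2\|)$$
*whenever the $\zeta_i$ lie in that ball, $\alpha,\beta,\gamma\geq0$ and $\alpha+\beta+\gamma=1$.*

Let $B:E\multimap E^*$ be maximal monotone and let $\sigma>0$. The *resolvent* $R$ and the *metric resolvent* $Q$ are defined by
$$Jx-JRx\in\sigma BRx,\qquad J(x-Qx)\in\sigma BQx.$$
If $0\in Bz$, monotonicity gives
$$D(Rx,z)+D(x,Rx)\le D(x,z),\qquad \|x-Qx\|^p\le\langle J(x-Qx),x-z\rangle. \tag{2.3}$$
Both resolvents are continuous, by monotonicity and (2.1). We also use that the graph of $B$ is sequentially closed for weak convergence in $E$ and norm convergence in $E^*$.

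**Definition 2.2** A *semigroup* on $E$ is a family $\mathcal S=\{T_t\}_{t\ge0}$ of self-maps with $T_0=I$, $T_{s+t}=T_sT_t$ and continuous orbits $t\mapsto T_tx$. It is *uniformly $L$-Lipschitzian*, where $L\ge1$, if every $T_t$ is $L$-Lipschitz. Let $\widehat F(\mathcal S)$ be the set of weak limits of sequences $\{y_j\}$ such that $\|T_ty_j-y_j\|\to0$ for every $t\ge0$. The semigroup is *Bregman relatively nonexpansive* if $F(\mathcal S)=\widehat F(\mathcal S)\ne\emptyset$ and
$$D(T_tx,z)\le D(x,z)\qquad(x\in E,\ t\ge0,\ z\in F(\mathcal S)). \tag{2.4}$$

Each inequality in (2.4) is affine in $z$, and a point $z$ satisfying all of them is fixed (take $x=z$). Thus $F(\mathcal S)$ is closed and convex.

This meaning of $\widehat F(\mathcal S)$ is the one used in the proof of Theorem 1.2. One could instead use the larger set $\bigcap_t\widehat F(T_t)$, where $\widehat F(T_t)$ is defined in the same way for a single map. Our results hold under either reading, because each counterexample satisfies $\widehat F(T_\tau)=F(\mathcal S)$ for some $\tau$.

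**Definition 2.3** Let $\mu$ be a probability measure on $[0,\infty)$, and let $\hat\mu(\omega)=\int e^{i\omega t}d\mu(t)$. We call $\mu$ *spread out* if some convolution power of $\mu$ has a nonzero absolutely continuous part. We say that $\mu$ satisfies *Cramér's condition* (Cramér 1937) if
$$\limsup_{|\omega|\to\infty}|\hat\mu(\omega)|<1.$$

A spread out law satisfies Cramér's condition, by the Riemann–Lebesgue lemma. If $|\hat\mu(\omega)|=1$ for some $\omega\ne0$, then the same holds at all integer multiples of $\omega$. Hence Cramér's condition implies
$$\sup_{|\omega|\ge a}|\hat\mu(\omega)|<1\qquad\text{for every }a>0. \tag{2.5}$$

**Definition 2.4** A Banach space has *property (U)* if its unit ball admits an injection into a Hilbert space that is uniformly continuous together with its inverse.

Property (U) passes to subspaces and isomorphic spaces. By the Mazur map, it holds for $\ell_r$, $L_r$ and $W_r^m$ with $1<r<\infty$. It also holds for separable uniformly convex Banach lattices (Odell and Schlumprecht 1994; Chaatit 1995).

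Iterating the inequality in the following statement proves it.

**Lemma 2.5** *Let $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If real sequences satisfy $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nc_n$ for all large $n$, then $\limsup d_n\le\limsup c_n$.*

## 3 Algorithm and strong convergence theorem

By a *problem* we mean the following data:

- $p$-uniformly convex and uniformly smooth spaces $E_1,E_2$, and a bounded linear operator $A:E_1\to E_2$;
- maximal monotone operators $B_1,B_2$, the resolvent $R$ of $B_1$ with parameter $\sigma_1>0$, and the metric resolvent $Q$ of $B_2$ with parameter $\sigma_2>0$;
- a uniformly $L$-Lipschitzian Bregman relatively nonexpansive semigroup $\mathcal S$ on $E_1$ with $\Omega\ne\emptyset$;
- a starting point $u_1\in E_1$ and residual vectors $\epsilon_n\to u$ in $E_1$.

Its *solution* is $x^*=\Pi_\Omega u$. For the rest of the paper, fix $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$ and

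(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $\inf_n\beta_n\gamma_n>0$.

**Algorithm 3.1** *Given times $t_n\ge0$, put $r_n=(I-Q)Au_n$, $g_n=A^*Jr_n$, and*
$$\begin{cases}v_n=J^{-1}(Ju_n-\lambda_ng_n),\qquad x_n=Rv_n,\\ u_{n+1}=J^{-1}(\alpha_nJ\epsilon_n+\beta_nJx_n+\gamma_nJT_{t_n}x_n).\end{cases} \tag{3.1}$$
*Here, for fixed constants $\varepsilon,\bar\lambda>0$ and the coefficient $\kappa_q$ of $E_1^*$,*
$$\varepsilon\le\lambda_n\le\bar\lambda,\qquad \lambda_n^{q-1}\le\frac{q\|r_n\|^p}{\kappa_q\|g_n\|^q}-\varepsilon\quad\text{if }g_n\ne0. \tag{3.2}$$

This is the iteration of Cholamjiak et al. (2019). We run it with the times
$$t_n=s_n+\xi_n, \tag{3.3}$$
where the $s_n\ge0$ are prescribed and the $\xi_n$ are independent with common law $\mu$ on $[0,\infty)$. The stepsize $\lambda_n$ must be measurable with respect to $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$. All maps in (3.1) are continuous, including $(t,x)\mapsto T_tx$. Hence $u_n,v_n,x_n$ are strongly $\mathcal F_n$-measurable.

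Write
$$d_n=D(u_n,x^*),\qquad c_n=\langle J\epsilon_n-Jx^*,u_{n+1}-x^*\rangle,\qquad h_n=\langle Ju-Jx^*,u_n-x^*\rangle,$$
$$\rho_n=\|g_n\|+\|v_n-x_n\|+\|x_n-T_{t_n}x_n\|.$$
The first lemma puts the estimates of Cholamjiak et al. (2019) in a form that is uniform in the times.

**Lemma 3.2** *The following statements hold for arbitrary times, with constants independent of those times.*

(a) *All the points $u_n,v_n,x_n,T_tx_n$ lie in a fixed ball.*

(b) *There are $\Delta_n\ge0$ such that*
$$d_{n+1}\le(1-\alpha_n)d_n-\Delta_n+\alpha_nc_n. \tag{3.4}$$
*For each $\delta>0$ there is $\delta'>0$ such that $\rho_n\ge\delta$ implies $\Delta_n\ge\delta'$.*

(c) *For each $\eta>0$ there are $\delta>0$ and $n_0$ such that $c_n\le h_n+\eta$ whenever $n\ge n_0$ and $\rho_n<\delta$.*

*Proof* By (2.3),
$$\|r_n\|^p\le\langle g_n,u_n-x^*\rangle. \tag{3.5}$$
Lemma 2.1(i) and (3.2) therefore give
$$D(v_n,x^*)\le d_n-\lambda_n\|r_n\|^p+\frac{\kappa_q\lambda_n^q}{q}\|g_n\|^q\le d_n-\frac{\varepsilon^2\kappa_q}q\|g_n\|^q.$$
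By (2.1) and (2.3),
$$D(x_n,x^*)\le d_n-\frac{\varepsilon^2\kappa_q}q\|g_n\|^q-\kappa_0\|v_n-x_n\|^p. \tag{3.6}$$
Convexity and (2.4) now yield $d_{n+1}\le\alpha_nD(\epsilon_n,x^*)+(1-\alpha_n)d_n$. With (2.1), this proves (a).

Apply the left inequality of Lemma 2.1(i) with $\zeta=Ju_{n+1}$ and $\zeta'=\alpha_n(J\epsilon_n-Jx^*)$, and then apply Lemma 2.1(ii). We obtain
$$d_{n+1}\le(1-\alpha_n)D(x_n,x^*)-\beta_n\gamma_n\varphi(\|Jx_n-JT_{t_n}x_n\|)+\alpha_nc_n.$$
Since $1-\alpha_n\ge\beta_n\gamma_n$, inequality (3.4) holds with
$$\Delta_n=\beta_n\gamma_n\Big(\frac{\varepsilon^2\kappa_q}q\|g_n\|^q+\kappa_0\|v_n-x_n\|^p+\varphi(\|Jx_n-JT_{t_n}x_n\|)\Big).$$
The rest of (b) follows from (C2) and the uniform continuity of $J^{-1}$ on bounded sets.

Finally, $\|Jv_n-Ju_n\|\le\bar\lambda\rho_n$, $\|x_n-v_n\|\le\rho_n$, and
$$\|Ju_{n+1}-Jx_n\|\le\alpha_n\|J\epsilon_n-Jx_n\|+\|JT_{t_n}x_n-Jx_n\|.$$
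Thus $\|u_{n+1}-u_n\|$ is uniformly small when $\alpha_n+\rho_n$ is small. Since $J\epsilon_n\to Ju$, this proves (c). □

The next lemma replaces uniform asymptotic regularity. We use either of two hypotheses:

(H1) $\mu$ is spread out;

(H2) $\mu$ satisfies Cramér's condition and $E_1$ has property (U).

In the second case we average a uniform embedding over translations, an idea of Aharoni et al. (1985).

**Lemma 3.3** *Assume (H1) or (H2). Let $\{y_j\}\subset E_1$ be bounded and let $s^j\ge0$. Suppose that $t\mapsto\|T_{s^j+t}y_j-y_j\|$ tends to zero in $\mu$-measure. Then, along a subsequence, $\|T_ty_j-y_j\|\to0$ for every $t\ge0$.*

*Proof* Put $e_j(t)=\|T_{|t|}y_j-y_j\|$ for $t\in\mathbb R$. If $t\ge t'\ge0$, then
$$e_j(t+t')\le\|T_tT_{t'}y_j-T_ty_j\|+e_j(t),\qquad e_j(t-t')\le\|T_{t-t'}y_j-T_{t-t'}T_{t'}y_j\|+e_j(t).$$
Consequently
$$e_j(t+t')\le L\big(e_j(t)+e_j(t')\big)\qquad(t,t'\in\mathbb R). \tag{3.7}$$

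Let $\xi,\xi'$ be independent with law $\mu$, and let $\nu$ be the law of $\xi-\xi'$. Applying (3.7) to $s^j+\xi$ and $-(s^j+\xi')$ shows that $e_j\to0$ in $\nu$-measure. Pass to a subsequence that converges $\nu$-almost everywhere. By (3.7),
$$G=\{t\in\mathbb R:e_j(t)\to0\}$$
is a Borel subgroup of $\mathbb R$, and $\nu(G)=1$. We must show that $G=\mathbb R$.

*Case 1: (H1) holds.* Every convolution power of $\nu$ is carried by $G$, and one of them has a nonzero absolutely continuous part. So $G$ has positive Lebesgue measure. By Steinhaus' theorem it contains a neighbourhood of zero, and hence $G=\mathbb R$.

*Case 2: (H2) holds.* Since $\mathcal S$ is uniformly Lipschitzian and has a fixed point, the orbits of the $y_j$ lie in one ball. Let $\Psi$ be a uniform embedding of this ball into a Hilbert space. A uniformly continuous map on a ball is bounded, so we may assume $\|\Psi\|\le1$. Let $\varpi$ be the modulus of continuity of $\Psi^{-1}$.

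Fix $t>0$ and $\theta>0$. By (2.5), there is $C>0$ such that
$$1-\cos\omega t\le\theta+C(1-|\hat\mu(\omega)|^2)\qquad(\omega\in\mathbb R).$$
Choose $\ell\ge2t$ so large that $2C\int\min(1,|s|/\ell)\,d\nu(s)<\theta$. Define $f_j(r)=\ell^{-1/2}\Psi(T_ry_j)$ for $r\in[0,\ell]$, and $f_j(r)=0$ otherwise. By Plancherel's theorem,
$$I_j(s):=\int_{\mathbb R}\|f_j(r+s)-f_j(r)\|^2dr=2\int_{\mathbb R}(1-\cos\omega s)\,dm_j(\omega)$$
for a positive measure $m_j$ of mass at most $1$. Since $\int\cos\omega s\,d\nu(s)=|\hat\mu(\omega)|^2$, it follows that
$$I_j(t)\le2\theta+C\int I_j\,d\nu. \tag{3.8}$$

For $s\in G$ we have $\sup_{r\ge0}\|T_{r+|s|}y_j-T_ry_j\|\le Le_j(s)\to0$. Thus the part of $I_j(s)$ in which both $r$ and $r+s$ lie in $[0,\ell]$ tends to zero. The remaining part is at most $2\min(1,|s|/\ell)$. Since $I_j\le4$, Fatou's lemma and (3.8) give $I_j(t)\le3\theta$ for all large $j$.

Because $\ell-t\ge\ell/2$, for each such $j$ there is $r_j\in[0,\ell-t]$ with
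$$\|\Psi(T_{r_j+t}y_j)-\Psi(T_{r_j}y_j)\|^2\le6\theta.$$
Cramér's condition excludes $\nu=\delta_0$, so the group $G$ contains some $g>\ell$. Applying $\Psi^{-1}$ and then $T_{g-r_j}$ gives $\|T_{g+t}y_j-T_gy_j\|\le L\varpi(\sqrt{6\theta})$. Therefore
$$e_j(t)\le\|T_ty_j-T_tT_gy_j\|+\|T_{g+t}y_j-T_gy_j\|+e_j(g)\le(L+1)e_j(g)+L\varpi(\sqrt{6\theta}).$$
Letting $j\to\infty$ and then $\theta\to0$ shows that $t\in G$. □

**Lemma 3.4** *Assume (3.3) and either (H1) or (H2). For every $\eta>0$ there is $\delta\in(0,1)$ such that, for all $n$,*
$$\mathbb P(\rho_n\ge\delta\mid\mathcal F_n)\ge\delta\quad\text{on }\{h_n\ge\eta\}.$$

*Proof* By independence, the conditional probability equals
$$\mu\{t:\|g_n\|+\|v_n-x_n\|+\|x_n-T_{s_n+t}x_n\|\ge\delta\}.$$
Suppose the assertion is false. For each $\delta=1/j$, choose an index and a sample point at which it fails. Denote the corresponding quantities by $u^j,v^j,x^j,r^j,g^j,s^j$. Then $g^j\to0$, $v^j-x^j\to0$, and $\|x^j-T_{s^j+t}x^j\|\to0$ in $\mu$-measure. By (3.1) and (3.5), also $u^j-v^j\to0$ and $r^j\to0$.

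Pass to a subsequence with $x^j\rightharpoonup\hat x$, so that $u^j\rightharpoonup\hat x$ as well. Lemma 3.3 gives $\hat x\in\widehat F(\mathcal S)=F(\mathcal S)$. Moreover,
$$\sigma_1^{-1}(Jv^j-Jx^j)\in B_1x^j,\qquad\sigma_2^{-1}Jr^j\in B_2(Au^j-r^j),$$
and both left-hand sides tend to zero in norm. Hence $\hat x\in\Omega$. But $\langle Ju-Jx^*,\hat x-x^*\rangle\ge\eta$, which contradicts (2.2). □

**Theorem 3.5** *Run Algorithm 3.1 with the times (3.3). Assume (C1), (C2), and either (H1) or (H2). Then*
$$\mathbb E\|u_n-x^*\|^p\to0,\qquad\mathbb E\|x_n-x^*\|^p\to0.$$
*If also $\sum_ne^{-c/\alpha_n}<\infty$ for every $c>0$, for example if $\alpha_n\log n\to0$, then $u_n\to x^*$ and $x_n\to x^*$ in norm almost surely.*

*Proof* By (2.1) and (3.6), it is enough to study $d_n$. Choose a constant $M>0$ with $|c_n|\le M$, and fix $\eta>0$. Take $\delta\in(0,1)$ small enough for both Lemma 3.2(c) and Lemma 3.4, and take $\delta'$ from Lemma 3.2(b). Define
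$$Z_n=M\,\mathbf 1_{\{h_n\ge\eta\}}\big(1-\delta^{-1}\mathbf 1_{\{\rho_n\ge\delta\}}\big).$$
Then $Z_n$ is $\mathcal F_{n+1}$-measurable, $|Z_n|\le M/\delta$, and $\mathbb E(Z_n\mid\mathcal F_n)\le0$.

From some deterministic index on, we have $c_n-\Delta_n/\alpha_n\le2\eta+Z_n$. Indeed:

- if $\rho_n\ge\delta$, the left side is at most $M-\delta'/\alpha_n\le-M/\delta$;
- if $\rho_n<\delta$ and $h_n\ge\eta$, it is at most $M=Z_n$;
- if $\rho_n<\delta$ and $h_n<\eta$, it is at most $2\eta$, and $Z_n=0$.

Thus (3.4) gives
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n(2\eta+Z_n). \tag{3.9}$$
Taking expectations and using Lemma 2.5 yields $\limsup\mathbb Ed_n\le2\eta$. Since $\eta$ is arbitrary, the first assertion follows.

For the second assertion we use the usual blocking argument of stochastic approximation (see Benaïm 1999). Put
$$Z_n'=Z_n-\mathbb E(Z_n\mid\mathcal F_n),\qquad Y_1=0,\qquad Y_{n+1}=(1-\alpha_n)Y_n+\alpha_nZ_n'.$$
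Then $Z_n\le Z_n'$ and $|Z'_n|\le K:=2M/\delta$. Divide the positive integers into consecutive blocks $[n_j,n_{j+1})$, on each of which $1\le\sum\alpha_n\le2$. Let $\bar\alpha_j$ be the largest $\alpha_n$ in block $j$, and set
$$W_j=\max_{n_j\le m<n_{j+1}}\Big|\sum_{n=n_j}^m\alpha_nZ'_n\Big|.$$
The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(W_j\ge\theta)\le2\exp\big(-\theta^2/(4K^2\bar\alpha_j)\big)\qquad(\theta>0).$$
These bounds are summable, so $W_j\to0$ almost surely. Summation by parts gives
$$|Y_{n_{j+1}}|\le e^{-1}|Y_{n_j}|+2W_j,\qquad |Y_m|\le|Y_{n_j}|+2W_j\quad(n_j\le m\le n_{j+1}).$$
Hence $Y_n\to0$ almost surely. By (3.9) and Lemma 2.5 applied to $d_n-Y_n$, we get $\limsup d_n\le2\eta$ almost surely. Let $\eta\to0$ along a sequence. □

## 4 Necessity of Cramér's condition and failure of deterministic rules

### 4.1 A family of semigroups

Regard $Y=\ell_p(\mathbb C)$ as a real space, and let
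$$X_p=\mathbb R\times\mathbb R\times Y,\qquad\|(a,b,y)\|^p=|a|^p+|b|^p+\|y\|^p.$$
This space is $p$-uniformly convex and uniformly smooth. It is isomorphic to $\ell_p$, so it has property (U), and $X_2$ is isometric to $\ell_2$. The map $J$ acts on each real or complex coordinate by $z\mapsto|z|^{p-2}z$.

Our semigroups rotate the coordinates of $y$ at very different frequencies. They also enlarge $y$ slightly whenever they reduce a small positive $a$. The anchor will keep increasing $a$, so any coordinate whose rotation is missed by the sampling times will grow. The coordinate $b$ is needed only in Sect. 4.3.

Fix $0<\theta<1/10$, and put
$$r_0=\theta^{p-1},\qquad h(a)=\min(a_+,\theta),\qquad\chi_s(r)=\min(1,s/r),\quad\chi_s(0)=1.$$
The *parameters* of the construction are real numbers $\omega_k$ and $\theta$-Lipschitz functions $\phi_k:\mathbb R\to[-\theta,\theta]$, for $k\ge1$. Define
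$$\begin{aligned}\Phi(a,b,w)&=\big(a,b,(1-h(a)\chi_{r_0}(\|w\|))w\big),\\ \Theta(a,b,w)&=\big(a,b,(e^{i\chi_8(\|w\|)\phi_k(b)}w_k)_k\big),\\ U_t(a,b,w)&=\big(a(t),e^{-t}b,(e^{i\omega_kt}w_k)_k\big),\end{aligned}$$
where
$$a(t)=e^{-t}a+(1-e^{-t})\min(a_+,\theta\|w\|).$$

**Lemma 4.1** *The maps $\Phi$ and $\Theta$ are bi-Lipschitz bijections, and $T_t=\Phi\Theta U_t\Theta^{-1}\Phi^{-1}$ defines a semigroup $\mathcal S$ with the following properties.*

(a) *It is uniformly $L_\theta$-Lipschitzian, where $L_\theta$ is independent of the parameters and $L_\theta\to1$ as $\theta\to0$.*

(b) *$\|T_tx\|\le\|x\|$ for all $t$ and $x$.*

(c) *If $\omega_{k+1}\ge3\omega_k>0$ for all $k$, then $\widehat F(T_\tau)=F(\mathcal S)=\{0\}$ for some $\tau>0$, and $\mathcal S$ is Bregman relatively nonexpansive.*

*Proof* (a) The radial retraction $w\mapsto\chi_{r_0}(\|w\|)w$ is $2$-Lipschitz and is bounded by $r_0\le\theta$. Hence $\Phi-I$ is $3\theta$-Lipschitz.

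To estimate $\Theta-I$, take points $(a,b,w)$ and $(a',b',w')$ with $r'=\|w'\|\le r=\|w\|$. The distance between their images is at most
$$\theta\|w-w'\|+\theta r'\big(\chi_8(r')-\chi_8(r)\big)+\theta r'\chi_8(r')|b-b'|.$$
Since $r'\chi_8(r')\le r\chi_8(r)\le8$, this is at most $2\theta\|w-w'\|+8\theta|b-b'|$. So $\Theta-I$ is $10\theta$-Lipschitz. By the contraction principle, $\Phi$ and $\Theta$ are bi-Lipschitz bijections.

The number $\min(a_+,\theta\|w\|)$ is the point of $[0,\theta\|w\|]$ nearest to $a$, and it is also the point nearest to $a(t)$. Since $U_t$ preserves $\|w\|$, the maps $U_t$ satisfy the semigroup law. Their orbits are continuous by dominated convergence, and each $U_t$ is $(1+\theta)$-Lipschitz. Thus (a) holds with
$$L_\theta=(1+\theta)\frac{(1+3\theta)(1+10\theta)}{(1-3\theta)(1-10\theta)}.$$

(b) Write $x=(a,b,y)=\Phi\Theta(a,b,w)$ and $r=\|w\|$. Then $\|y\|\le r\le2\|y\|$, and
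$$T_tx=\big(a(t),e^{-t}b,(\Lambda e^{i\psi_k}y_k)_k\big), \tag{4.1}$$
where
$$\Lambda=\frac{1-h(a(t))\chi_{r_0}(r)}{1-h(a)\chi_{r_0}(r)}\ge1,\qquad\psi_k=\omega_kt+\chi_8(r)\big(\phi_k(e^{-t}b)-\phi_k(b)\big). \tag{4.2}$$
For given $t$ and $x$, the quantities $r$, $a(t)$ and $\Lambda$ do not depend on the parameters. We have
$$\|T_tx\|^p=|a(t)|^p+e^{-pt}|b|^p+\big(r-h(a(t))\min(r,r_0)\big)^p.$$
If $a\le\theta r$, then $|a(t)|\le|a|$ and $h(a(t))=h(a)$, so (b) follows. If $a>\theta r$, then $a(t)\in[\theta r,a]$. On this interval the Lipschitz function
$$s\mapsto s^p+(r-h(s)\min(r,r_0))^p$$
has derivative at least $p(s^{p-1}-r_0r^{p-1})\ge0$ almost everywhere. This proves (b).

(c) Every closed interval of length $\pi/\omega_k$ contains a closed interval of length $\pi/\omega_{k+1}$ on which $\cos\omega_{k+1}t\le0$. Nested intervals therefore give $\tau>0$ with $\cos\omega_k\tau\le0$ for all $k$.

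The three components of $U_\tau(a,b,w)-(a,b,w)$ then have norms at least
$$(1-e^{-\tau})(|a|-\theta\|w\|),\qquad(1-e^{-\tau})|b|,\qquad\sqrt2\,\|w\|.$$
The map $\Phi\Theta$ is bi-Lipschitz and fixes $0$. Hence $\|T_\tau x^j-x^j\|\to0$ implies $x^j\to0$, and so $F(\mathcal S)=\widehat F(\mathcal S)=\widehat F(T_\tau)=\{0\}$. Since $D(x,0)=\|x\|^p/q$, inequality (2.4) follows from (b). □

We apply Algorithm 3.1 to these semigroups with
$$E_1=E_2=X_p,\quad A=I,\quad B_1=B_2=0,\quad J\epsilon_n=Ju=(4,0,0),\quad Ju_1=\big(0,1,(2^{-k})_{k\ge1}\big). \tag{4.3}$$
Then $x_n=u_n$. Put $\nu_n=\|Ju_n\|$. By Lemma 4.1(b),
$$\nu_{n+1}\le4\alpha_n+(1-\alpha_n)\nu_n. \tag{4.4}$$
Thus $\nu_n\le4$ and $\|u_n\|\le4$. In particular, $\chi_8(r)=1$ in (4.2) whenever $x$ is an iterate. By induction, every iterate has a nonnegative first coordinate and a positive second coordinate.

Let $\Lambda_n$ and $\psi_{n,k}$ be the quantities (4.2) at $(t,x)=(t_n,u_n)$. Set
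$$S_N=\sum_{n\le N}\alpha_n,\qquad M_N=\sum_{n\le N}\alpha_n\nu_n,$$
and fix integers $N_1<N_2<\cdots$ with $S_{N_k}\ge k^2$.

**Lemma 4.2** *There is $c_*=c_*(p,\theta)>0$ with the following property, for any parameters and any times. If, for all sufficiently large $k$,*
$$\cos\psi_{n,k}\ge1-2^{-n-1}\qquad(1\le n\le N_k), \tag{4.5}$$
*then $\liminf_kM_{N_k}/S_{N_k}\ge c_*$. If the hypothesis of Lemma 4.1(c) also holds, then $\{u_n\}$ does not converge weakly to $0$.*

*Proof* Let $a_n$ and $a_n'$ be the first coordinates of $u_n$ and $T_{t_n}u_n$, so that $0\le a_n'\le a_n$. Put
$$z_n=a_n^{p-1},\qquad\delta_n=\gamma_n\big(a_n^{p-1}-(a'_n)^{p-1}\big)\ge0,\qquad m_n=\beta_n+\gamma_n\Lambda_n^{p-1}.$$
Then $z_1=0$ and $0\le z_n\le\nu_n$. The first coordinate of (3.1) gives
$$\delta_n=\alpha_n(4-z_n)+z_n-z_{n+1}.$$
Summing, we obtain
$$\sum_{n\le N}\delta_n\ge4S_N-M_N-4. \tag{4.6}$$
By (4.4), $z_{n+1}\le\nu_{n+1}\le\nu_n+4\alpha_n$. Hence
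$$\delta_n\nu_n\le4\alpha_n\nu_n+z_n\nu_n-z_{n+1}\nu_{n+1}+4\alpha_n(\nu_n+4\alpha_n),$$
and so
$$\sum_{n\le N}\delta_n\nu_n\le8M_N+16\sum_{n\le N}\alpha_n^2. \tag{4.7}$$

We always have $m_n\ge1-\alpha_n$. Let $\nu_*=(r_0/2)^{p-1}$, and suppose that $\nu_n\le\nu_*$. Then $a_n\le\theta$ and $r\le r_0$ in (4.2), so
$$\Lambda_n=\frac{1-a_n'}{1-a_n}\ge1+a_n-a_n'.$$
Since $p\ge2$ and $a_n\le1$, it follows that
$$\Lambda_n^{p-1}\ge1+(p-1)(a_n-a_n')\ge1+a_n^{p-1}-(a_n')^{p-1}.$$
In this case $m_n\ge1-\alpha_n+\delta_n\ge(1-\alpha_n)(1+\delta_n)$, with $\delta_n\le1$. Consequently, whether or not $\nu_n\le\nu_*$,
$$\log m_n\ge\log(1-\alpha_n)+\frac{\delta_n}2\Big(1-\frac{\nu_n}{\nu_*}\Big).$$
Using (4.6), (4.7) and (C1), we conclude that
$$\sum_{n\le N}\log m_n\ge S_N-\Big(\frac12+\frac4{\nu_*}\Big)M_N-o(S_N). \tag{4.8}$$

At step $n$, the $k$th complex coordinate of $Ju_n$ is multiplied by $\beta_n+\gamma_n\Lambda_n^{p-1}e^{i\psi_{n,k}}$. The real part of this factor is at least $m_n\cos\psi_{n,k}$. Since $\prod_{n\ge1}(1-2^{-n-1})\ge1/2$, condition (4.5) gives
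$$4\ge\nu_{N_k+1}\ge2^{-k-1}\prod_{n\le N_k}m_n.$$
Thus the left side of (4.8) at $N=N_k$ is at most $(k+3)\log2=o(S_{N_k})$. The first assertion follows with $c_*=(1/2+4/\nu_*)^{-1}$.

In particular, $\|u_n\|\not\to0$. Under the hypothesis of Lemma 4.1(c) we have $x^*=0$. If $u_n\rightharpoonup0$, then $c_n\to0$ in (3.4), and Lemma 2.5 gives $\|u_n\|\to0$. This is a contradiction. □

### 4.2 Laws that violate Cramér's condition

**Theorem 4.3** *Let $p\ge2$ and $L>1$, let $\{s_n\}\subset[0,\infty)$ be arbitrary, and assume (C1) and (C2). Suppose that $\mu$ violates Cramér's condition. Then there is a uniformly $L$-Lipschitzian Bregman relatively nonexpansive semigroup on $X_p$, with $F(\mathcal S)=\{0\}$, such that the iterates of Algorithm 3.1 with (3.3) and (4.3) satisfy*
$$\mathbb P(u_n\rightharpoonup0)=0.$$
*Moreover, $\|u_n\|$ does not tend to zero in probability.*

*Proof* Choose $\theta$ with $L_\theta\le L$, and set $\phi_k=0$. Take $\omega'_m\to+\infty$ with $|\hat\mu(\omega_m')|\to1$. For each $n$, the variance of $e^{i\omega'_mt_n}$ is $1-|\hat\mu(\omega_m')|^2$, which tends to zero. Along a diagonal subsequence the means converge as well. Thus $e^{i\omega'_mt_n}$ converges in $L_2(\mathbb P)$ for every $n$, and
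$$2\,\mathbb E\big(1-\cos((\omega_l'-\omega_m')t_n)\big)=\mathbb E\big|e^{i\omega'_lt_n}-e^{i\omega'_mt_n}\big|^2\to0\qquad(l,m\to\infty).$$
Among the differences $\omega_l'-\omega_m'$ we can therefore select $\omega_k$ with $\omega_{k+1}\ge3\omega_k>0$ and
$$\mathbb E(1-\cos\omega_kt_n)\le2^{-k}4^{-n}\qquad(n\le N_k).$$

Now $\psi_{n,k}=\omega_kt_n$. By Markov's inequality, (4.5) fails for a given $k$ with probability at most $2^{1-k}$. By the Borel–Cantelli lemma, Lemma 4.2 applies almost surely. This proves the first assertion.

If $\|u_n\|\to0$ in probability, boundedness gives $\mathbb E\nu_n\to0$, and hence $\mathbb EM_N/S_N\to0$. This contradicts Lemma 4.2 and Fatou's lemma. □

Combining Theorems 3.5 and 4.3 gives the criterion.

**Corollary 4.4** *Fix $p\ge2$, a sequence $\{s_n\}\subset[0,\infty)$, and coefficients satisfying (C1) and (C2). For Algorithm 3.1 with the times (3.3), the following are equivalent:*

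(i) *$\mu$ satisfies Cramér's condition;*

(ii) *$\mathbb E\|u_n-x^*\|^p\to0$ for every problem in which $E_1$ has property (U);*

(iii) *for some $L>1$, $\|u_n-x^*\|\to0$ in probability for every problem with $E_1=X_p$ and a uniformly $L$-Lipschitzian semigroup.*

We do not know whether property (U) can be omitted from (ii). By Theorem 3.5, it is unnecessary for spread out laws.

### 4.3 Deterministic search rules

Taking $\mu=\delta_0$ in Theorem 4.3 excludes every prescribed sequence of times. One might instead try several times at each step and keep, for example, the one that moves $x_n$ furthest. We show that this does not help.

**Definition 4.5** A *deterministic search rule* has a finite budget $K_n$ for each step $n$. During that step it successively requests at most $K_n$ values $T_tx_m$, with $t\ge0$ and $m\le n$, and then selects $t_n\ge0$. Each choice is an arbitrary function of the iterates and the semigroup values obtained so far. The budgets and the functions may depend on $L$ and on all the data other than $\mathcal S$.

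No continuity or computability of the rule is assumed, and the budgets may grow arbitrarily fast. The proof below uses a resisting oracle in the sense of Nemirovsky and Yudin (1983).

**Theorem 4.6** *Let $p\ge2$ and $L>1$, and assume (C1) and (C2). For every deterministic search rule there is a uniformly $L$-Lipschitzian Bregman relatively nonexpansive semigroup on $X_p$, with $F(\mathcal S)=\{0\}$, for which Algorithm 3.1 with that rule and the data (4.3) does not converge weakly to $0$.*

*Proof* Choose $\theta$ with $L_\theta\le L$. We construct the parameters inductively. Suppose that $(\omega_j,\phi_j)$ has been chosen for $j<k$. Let $\mathcal S^k$ be the semigroup with these parameters and with $(\omega_j,\phi_j)=(0,0)$ for $j\ge k$.

Run the rule and the algorithm on $\mathcal S^k$ for $N_k$ steps. Let $\mathcal Q_k$ be the finite set of pairs $(t,x)$ at which the semigroup is evaluated, including the pairs $(t_n,u_n)$. Each such $x=(a,b,y)$ is an iterate, so $b>0$ and $\|x\|\le4$. Let $P_k\subset(0,\infty)$ consist of all the corresponding numbers $b$ and $e^{-t}b$. Choose $d\in(0,1)$ smaller than the distance between any two distinct points of $P_k$.

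By simultaneous Diophantine approximation, there are arbitrarily large $\omega$ such that
$$\operatorname{dist}(\omega\log b,\,2\pi\mathbb Z)\le\theta d/2\qquad(b\in P_k).$$
Take such a number $\omega_k>0$, with $\omega_k\ge3\omega_{k-1}$ if $k>1$. Define $\phi_k$ on $P_k$ by
$$\phi_k(b)\equiv\omega_k\log b\pmod{2\pi},\qquad|\phi_k(b)|\le\theta d/2.$$
Extend it linearly between consecutive points of $P_k$, and by constants beyond the extreme points. Then $\phi_k$ is $\theta$-Lipschitz and $|\phi_k|\le\theta$. For $(t,x)\in\mathcal Q_k$, formula (4.2) gives
$$\psi_k\equiv\omega_kt+\omega_k\log(e^{-t}b)-\omega_k\log b=0\pmod{2\pi}. \tag{4.9}$$

By (4.1) and (4.9), the semigroups $\mathcal S^{k+1}$ and $\mathcal S^k$ agree on $\mathcal Q_k$. Since the rule is deterministic, their runs coincide for $N_k$ steps. Hence $\mathcal Q_k\subset\mathcal Q_{k+1}$.

Let $\mathcal S$ be the semigroup with all the chosen parameters. It has the required properties by Lemma 4.1. On $\mathcal Q_k$ we have $\psi_j\equiv0$ for every $j\ge k$, because $\mathcal Q_k\subset\mathcal Q_j$. So $\mathcal S$ agrees with $\mathcal S^k$ on $\mathcal Q_k$, and their runs also coincide for $N_k$ steps. In the run on $\mathcal S$, we therefore have $\cos\psi_{n,k}=1$ for all $k$ and all $n\le N_k$. Lemma 4.2 completes the proof. □

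## 5 Examples

**Example 5.1** Let $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. Let the $\xi_n$ be uniform on $[0,\sigma]$, where $\sigma>0$ is arbitrarily small. By Theorem 3.5, the times $t_n=n+\xi_n$ give almost sure strong convergence for every problem. Thus the conclusion of Theorem 1.2 holds almost surely for these times without the u.a.r. hypothesis. By Theorem 4.3, the unperturbed times $t_n=n$ fail for some problem in $\ell_2$, and so does any fixed enumeration of the positive rationals.

**Example 5.2** Every discrete law violates Cramér's condition, by simultaneous approximation on finite sets of atoms. Continuous singular laws can fall on either side. Let $b_1,b_2,\dots$ be independent and uniform on $\{0,1\}$.

For the Cantor variable $\xi=\sum_j2b_j3^{-j}$, we have $|\hat\mu(\omega)|=\prod_{j\ge1}|\cos(3^{-j}\omega)|$. If $|\omega|\ge3\pi/4$, one of the numbers $3^{-j}|\omega|$ lies in $[\pi/4,3\pi/4]$, so $|\hat\mu(\omega)|\le2^{-1/2}$. This law gives convergence in mean whenever $E_1$ has property (U).

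For $\xi=\sum_jb_j/j!$, the number $m!\,\xi$ is always within $1/m$ of an integer. Hence $\hat\mu(2\pi m!)\to1$. Although this law has no atoms, it fails for some problem in $\ell_2$.

The last result shows that the counterexamples need both infinite dimension and $L>1$. It rests on the two-time idea of Suzuki (2006).

**Proposition 5.3** *Assume (C1) and (C2), and suppose that $L=1$ or $\dim E_1<\infty$.*

(a) *The conclusions of Theorem 3.5 hold for $s_n=0$ and $\mu=\frac12(\delta_1+\delta_{\sqrt2})$.*

(b) *If $t_n\in\{1,\sqrt2\}$ is chosen to maximize $\|x_n-T_{t_n}x_n\|$, then $u_n\to x^*$.*

*Proof* Suppose that $x^j\rightharpoonup\hat x$ and $\|x^j-T_tx^j\|\to0$ for $t=1,\sqrt2$. Then $T_1\hat x=T_{\sqrt2}\hat x=\hat x$. In finite dimensions this follows from continuity. For $L=1$ it follows from the demiclosedness of $I-T_t$ in uniformly convex spaces (Browder 1968).

By (3.7), the set $\{t\in\mathbb R:T_{|t|}\hat x=\hat x\}$ is a closed subgroup. It contains $1$ and $\sqrt2$, so $\hat x\in F(\mathcal S)$. This replaces Lemma 3.3 in the proof of Lemma 3.4, which is the only place where (H1) or (H2) was used. This proves (a).

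In case (b), the same argument gives, for each $\eta>0$, a $\delta\in(0,1)$ such that $h_n\ge\eta$ implies $\rho_n\ge\delta$. Then $Z_n\le0$ in (3.9), and Lemma 2.5 gives $d_n\to0$. □
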